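# A Short Proof of the Projected Hessian Conditions for One-Step One-Shot Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-step one-shot methods update state, adjoint and design variables together, using a symmetric nonsingular preconditioner $H_*$ in the design step. Griewank found necessary conditions on $H_*$ for finite dimensional problems with a contractive state solver and a positive semidefinite reduced Hessian $H(1)$. If the Jacobian of the iteration has no real eigenvalue of modulus at least one, then $H_*$ and $H(1)$ are positive definite, and $2H_*$ dominates a second projected Hessian $H(-1)$.

We obtain all three conditions at once by counting the negative eigenvalues of a symmetric matrix that depends linearly on a parameter. The proof needs no Schur complement, no nonlinear eigenvalue problem and no asymptotic estimate. It also replaces contractivity by the weaker assumption that $\pm1$ are not eigenvalues of the state Jacobian.

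**Keywords:** One-shot optimization, Projected Hessian, Preconditioning, Symmetric pencil, Inertia

## 1 Introduction

Consider a design problem whose state equation is given in fixed point form,

$$\mathbf{Min}\; f(y,u)\quad\text{s.t.}\quad y=G(y,u),$$

with state $y\in\mathbb R^n$, design $u\in\mathbb R^m$ and twice continuously differentiable $f$ and $G$. We write $x=(y,u)$ and follow the notation of [5]. With a row vector $\bar y$ of multipliers and a weight $\mu>0$, let $N(y,\bar y,u)\equiv\bar y\,G(y,u)+\mu f(y,u)$. The *one-step* iteration is

$$y_{k+1}=G,\qquad \bar y_{k+1}=N_y,\qquad u_{k+1}=u_k-H_*^{-1}N_u^T,$$

with all right hand sides evaluated at $(y_k,\bar y_k,u_k)$. Throughout, $H_*$ is real, symmetric and nonsingular. If the preconditioner varies with $k$, then $H_*$ stands for its limit. At a KKT point the iteration has the Jacobian

$$\hat J_*=\begin{bmatrix}G_y&0&G_u\\ N_{yy}&G_y^T&N_{yu}\\ -H_*^{-1}N_{uy}&-H_*^{-1}G_u^T&I-H_*^{-1}N_{uu}\end{bmatrix}.\tag{1}$$

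Whenever $\lambda$ is not an eigenvalue of $G_y$, we set

$$Z(\lambda)\equiv(\lambda I-G_y)^{-1}G_u,\qquad H(\lambda)\equiv[Z(\lambda)^T,I]\;N_{xx}\;[Z(\lambda)^T,I]^T .\tag{2}$$

Thus $H(1)$ is the usual reduced Hessian. Note the sign in $Z(-1)=-(I+G_y)^{-1}G_u$. The symbols $\succ$ and $\succeq$ refer to the definiteness ordering of symmetric matrices.

The main result of [5], its Proposition 3, assumes $\|G_y\|<1$ and $H(1)\succeq0$. It states that if $\hat J_*$ has no real eigenvalue $\lambda\ge1$, then $H_*\succ0$ and $\det H(1)\ne0$. If there is no real eigenvalue $\lambda\le-1$ either, then $H_*\succeq\frac12H(-1)$. Our purpose is to prove this more simply.

### Related Arguments

The proof in [5] has two stages. First a $2n\times2n$ block of $\hat J_*-\lambda I$ is inverted and eliminated, which leaves a nonlinear eigenvalue problem for the rational matrix

$$M(\lambda)\equiv(\lambda-1)H_*+H(\lambda).\tag{3}$$

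Then the behavior of $M(\lambda)$ for large $|\lambda|$ is determined and compared with $M(1)$ and $M(-1)$, one half-line at a time. Contractivity keeps the poles of $M$ off these half-lines. We are not aware of a simpler published proof. Later work on one-shot methods pursues sufficient conditions, for instance through augmented Lagrangians [6] or for linear inverse problems [2].

Our tools are familiar ones. That a change of inertia forces a real eigenvalue is already the mechanism in [5], where it is applied to $M(\lambda)$. For symmetric linear pencils it is developed by Nakatsukasa and Noferini [8]. Closest to our argument is a note of Wathen [9], who shows with a linear homotopy that a symmetric splitting of a nonsingular symmetric matrix can be contractive only if it preserves the inertia. The link between the inertia of a KKT matrix and definiteness on the constraint null space is due to Chabrillac and Crouzeix [3] and Gould [4].

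What we add is the observation that $\hat J_*$ yields a single symmetric pencil containing $H(1)$, $H_*$ and $2H_*-H(-1)$, so that no elimination is required. None of the results just mentioned is assumed below. We use only the spectral theorem and the continuity of the ordered eigenvalues of a real symmetric matrix as functions of its entries [7].

## 2 The Jacobian in Symmetric Form

Swapping the first two block rows of (1) and rescaling the rows produces a symmetric matrix. More precisely, with the nonsingular matrix

$$S\equiv\begin{bmatrix}0&-I&0\\-I&0&0\\0&0&H_*\end{bmatrix}$$

we have for every real $t$

$$K_t\equiv S\,(I-t\hat J_*)=\begin{bmatrix}tN_{yy}&tG_y^T-I&tN_{yu}\\ tG_y-I&0&tG_u\\ tN_{uy}&tG_u^T&(1-t)H_*+tN_{uu}\end{bmatrix}.\tag{4}$$

Hence $K_t$ is symmetric, and it is singular exactly when $t\neq0$ and $1/t$ is an eigenvalue of $\hat J_*$.

From now on $z=(y,p,u)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$ denotes an arbitrary column vector, and $x=(y,u)$. From (4) we read off

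$$z^TK_tz=(1-t)\,u^TH_*u+t\,x^TN_{xx}x+2p^T\big[\,t(G_yy+G_uu)-y\,\big].\tag{5}$$

Where the square bracket vanishes, $p$ drops out. By the definitions (2), the form then reduces to $u^TR_tu$ in the following three cases.

| $t$ | the bracket vanishes exactly when | $R_t$ |
|:-:|:-:|:-:|
| $1$ | $y=Z(1)u$ | $H(1)$ |
| $0$ | $y=0$ | $H_*$ |
| $-1$ | $y=Z(-1)u$ | $2H_*-H(-1)$ |

The rows $t=\pm1$ require only that $t$ is not an eigenvalue of $G_y$.

## 3 Necessary Conditions on $H_*$

The conditions we are after say that the matrices in the last column are positive definite.

**Proposition 1.** *Let $H_*$ be symmetric and nonsingular. Suppose that $1$ is not an eigenvalue of $G_y$ and that $H(1)\succeq0$.*

*(i) If $\hat J_*$ has no real eigenvalue $\lambda\ge1$, then $H_*\succ0$ and $H(1)\succ0$.*

*(ii) If in addition $\hat J_*$ has no real eigenvalue $\lambda\le-1$, and $-1$ is not an eigenvalue of $G_y$, then $H_*\succ\frac12H(-1)$.*

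**Proof.** Let $T=[0,1]$ in case (i) and $T=[-1,1]$ in case (ii). By (4), $K_t$ is nonsingular for all $t\in T$. By continuity, its number $\nu$ of negative eigenvalues is therefore constant on $T$.

On the subspace $\{y=Z(1)u\}$, which has codimension $n$, we have $z^TK_1z=u^TH(1)u\ge0$. This subspace meets the negative eigenspace of $K_1$ only in the origin, so $\nu\le n$. Consequently, for each $t\in T$ the positive eigenspace of $K_t$ has codimension at most $n$.

Now take $t\in T\cap\{1,0,-1\}$ and $u\ne0$, and choose $y$ as in the table. The vectors $z=(sy,p,su)$ with $s\in\mathbb R$ and $p\in\mathbb R^n$ form a space of dimension $n+1$. Some nonzero $z$ among them must therefore lie in the positive eigenspace of $K_t$, and then

$$0<z^TK_tz=s^2\,u^TR_tu .$$

Hence $R_t\succ0$, as asserted. ∎

Since $\|G_y\|<1$ excludes the eigenvalues $\pm1$, this contains Proposition 3 of [5] in full. It also gives the strict inequality that is displayed after that proposition. Our remaining assumptions on $G_y$ merely ensure that $H(1)$ and $H(-1)$ are defined.

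The factor $\frac12$ has a simple explanation. The matrix $K_1$ is the KKT matrix of the design problem, and $\hat J_*=I-S^{-1}K_1$. Thus the linearized one-step method is a splitting iteration with the indefinite preconditioner $S$, and $K_{-1}=2S-K_1$. Part (ii) is the saddle point counterpart of the classical condition $2D-A\succ0$ for Jacobi's method on a positive definite matrix $A$ with diagonal $D$.

### The Nonlinear Eigenvalue Problem

The characterization of eigenvalues in Proposition 2 of [5] was not needed above. Because it also covers complex eigenvalues, we include it for completeness. The proof is the elimination of [5], carried out on vectors.

**Proposition 2.** *Let $H_*$ be symmetric and nonsingular, and let $\lambda\in\mathbb C$ not be an eigenvalue of $G_y$. Then $\lambda$ is an eigenvalue of $\hat J_*$ if and only if $\det M(\lambda)=0$.*

**Proof.** The first two block rows of $\hat J_*z=\lambda z$ are equivalent to

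$$y=Z(\lambda)u,\qquad p=(\lambda I-G_y^T)^{-1}(N_{yy}y+N_{yu}u).$$

They determine $z$ linearly from $u$ and give $G_u^Tp=Z(\lambda)^T(N_{yy}y+N_{yu}u)$. After multiplication by $H_*$, the third block row reads

$$0=(\lambda-1)H_*u+N_{uy}y+N_{uu}u+G_u^Tp=M(\lambda)u .$$

So a solution $z\neq0$ exists exactly when $M(\lambda)$ is singular. ∎

## 4 Verification on Small Examples

In the following examples $n=m=\mu=1$, and the KKT point is the origin.

The first shows that Proposition 1 has content for divergent state solvers. That contraction of the state solver and of a one-step method are only loosely connected was observed by Bock et al. [1]. Take $G=2y+u$, $f=4y^2+6yu+\frac52u^2$ and $H_*=1$. Then

$$\hat J_*=\begin{bmatrix}2&0&1\\8&2&6\\-6&-1&-4\end{bmatrix},\qquad \hat J_*^{\,3}=0,$$

so the one-step iteration terminates after three steps although $G_y=2$. In agreement with Proposition 1, we find $H(1)=1>0$ and $H(-1)=17/9<2H_*$. Here $M(\lambda)=\lambda^3/(\lambda-2)^2$ has a pole on the half-line $\lambda\ge1$, so the continuity argument of [5] does not apply as it stands.

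Next take $G=0$ and $f=\frac12u^2$. Then $H(\pm1)=1$, and the eigenvalues of $\hat J_*$ are $0$, $0$ and $1-1/H_*$. The iteration converges for every $H_*>\frac12$, so the factor $\frac12$ cannot be increased.

Finally take $G=u$, $f=2yu+\frac12u^2$ and $H_*=1$. Then $H(1)=5$ and $H(-1)=-3$, so all three conditions hold. However, $M(\lambda)=\lambda+4/\lambda$, and $\hat J_*$ has the eigenvalues $\pm2i$. The conditions are therefore not sufficient for convergence.

### 4.1 Summary and Outlook

The matrices $H(1)$, $H_*$ and $2H_*-H(-1)$ are restrictions of one symmetric pencil at $t=1$, $0$ and $-1$. If the pencil is nonsingular on $[-1,1]$, semidefiniteness of the first forces definiteness of all three. This proves the necessary conditions of [5] whenever $\pm1$ are not eigenvalues of $G_y$.

The argument rests on counting dimensions and detects only real eigenvalues. It does not control complex eigenvalues, nor does it address schemes with several state and adjoint steps per design update.
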